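\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Counting the Basic Products:\\ Profit Weights and Product Variety under Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does a monopolist's product line reveal about the intermediary that informs its customers? In the model of \citet{K}, a designer chooses what buyers learn so as to maximize consumer surplus plus $\beta$ times profit, and the seller then screens them. Earlier work associates a continuum of products with $\beta<1$ and a finite menu with pure profit maximization. We study the weights in between. For every $\beta\ge1$, every bounded prior, and every smooth strictly convex cost, an optimal product line is either finite or begins with more than $\beta-1$ isolated products. This count is sharp. Whenever $1<\beta<n+1$, there are a prior with $n+1$ valuations and a convex marginal cost under which every optimum has a continuum of products above exactly $n$ isolated ones. Hence no finite weight on profit makes the menu finite in all markets. With concave marginal cost, however, every optimal menu is finite once $\beta\ge2$. For quadratic cost, no smaller threshold works for all priors.
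\end{abstract}

\section{Introduction}

A regulator can usually see the products a firm sells. It is much harder to see the objective of the platform or adviser that tells consumers which product suits them. The two are linked, because the seller builds its menu around what buyers have learned. How much can be inferred about the objective from the menu?

Two results suggest a simple answer. \citet{K} considers a designer of buyer learning who maximizes consumer surplus plus $\beta$ times profit. With a finite prior, a curvature condition on cost, and $\beta<1$, every optimum leads the seller to offer a continuum of products, sometimes with isolated basic products below it. \citet{BHM} show that a designer who cares only about profit induces finitely many products. Kyriazis concludes that variety is evidence of whom the intermediary serves. But an intermediary that earns commissions and also wants to keep its users may favor the seller without ignoring consumers. Neither result covers that case.

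We show that a continuum of products, taken alone, puts no upper bound on $\beta$. A bound comes instead from the isolated products beneath it. Suppose an optimal product line is infinite, and let $x^*$ be its lowest accumulation point. Then
\[
 \beta\le 1+\sum_{x<x^*}\Bigl(1-\frac{x}{x^*}\Bigr),
\]
where the sum runs over the qualities sold below $x^*$ (Theorem~\ref{thm:count}). This holds for every prior on a bounded interval and every smooth strictly convex cost. Applying it requires no knowledge of the prior, the cost, prices, or market shares. For example, if a continuous range sits above one basic product of half its lowest quality, then $\beta\le3/2$. If it sits above $n$ products, then $\beta<n+1$.

The last bound cannot be improved. For any $\beta\in(1,n+1)$, we construct a prior with $n+1$ valuations and a convex marginal cost under which every optimum has a continuum above exactly $n$ isolated products (Theorem~\ref{thm:sharp}). So a designer who values profit a hundred times as much as consumer surplus may still induce a continuum, but only with at least a hundred isolated products below it. Such a continuum has few customers. For $\beta>1$, at most a fraction $e^{1-\beta}$ of trading buyers purchase a quality that is not shared by a positive mass of buyers (Proposition~\ref{prop:share}).

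Knowledge of the technology can sharpen the inference considerably. If marginal cost is concave, every optimal menu is finite for $\beta\ge2$, whatever the prior. With quadratic cost, each $\beta\in[1,2)$ admits a prior under which every optimal menu is infinite (Theorem~\ref{thm:finite}). In the quadratic model, therefore, the weight from which finiteness holds for all priors is exactly two.

The main difficulty is that the designer does not choose the menu. Pooling similar buyers turns their rents into profit, which the designer likes when $\beta>1$. It also leads the seller to degrade the products below them. A profit maximizer can disregard this response, but a designer who values consumer surplus cannot. We follow the response upward from the bottom of the product line. A comparison of adjacent products gives an inequality that does not depend on the curvature of cost, and adding these inequalities gives the count.

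\subsection{Related literature}

The screening model is that of \citet{MR}. \citet{RS} study buyer-optimal learning when a single good is sold. We take our model from \citet{K}, whose structure theorems concern $\beta<1$. For $\beta>1$ and a single market, he solves particular binary cases, in which full revelation or no learning is optimal. We use his description of a market by the faces of its concavified revenue curve, his device of raising one point of that curve, and two of his lemmas, stated in Appendix~\ref{app:prelim}.

The closest result to Theorem~\ref{thm:finite} is the finite-menu theorem of \citet{BHM}, which corresponds to $\beta=\infty$. The idea that pooling nearby types saves more in rent than it loses in efficiency is theirs. They also bound the number of items by a ratio of qualities, as we do in Theorem~\ref{thm:finite}. Our results show that finiteness extends down to $\beta=2$ with concave marginal cost, and to no finite weight across all convex marginal costs. \citet{BHM2} consider weighted objectives with a fixed inventory of qualities, using the linearity of payoffs in the quantile function for a given allocation. That linearity is lost when the allocation is the seller's best response.

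We often treat each increment of quality as a separate good, following the demand-profile and upgrade approaches of \citet{W} and \citet{JM}. The prior in Theorem~\ref{thm:sharp} perturbs an equal-revenue market of the kind used by \citet{BBM}.

\section{Model}

A buyer with valuation $V$ who pays $p$ for quality $x$ obtains $Vx-p$, and the seller obtains $p-c(x)$. The prior $H$ of $V$ is any distribution on $[0,1]$ with positive mean. It need not have finite support. The designer publicly commits to a signal, the buyer observes its realization privately, and the seller offers a profit-maximizing menu. The designer maximizes $J=\mathrm{CS}+\beta\Pi$, where $\mathrm{CS}$ is consumer surplus and $\Pi$ is profit. Throughout, $1\le\beta<\infty$, and we maintain the basic cost assumption of \citet{K}.

\begin{assumption}\label{ass:cost}
The cost $c$ is $C^1$ on $[0,\bar Q]$ and $C^2$ on $(0,\bar Q]$, with $c(0)=c'(0)=0$, $c''>0$ on $(0,\bar Q]$, and $c'(\bar Q)>1$.
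\end{assumption}

Let $q=(c')^{-1}$ on $[0,1]$ and $\pi(z)=\int_0^z q$, with $q=\pi=0$ for $z\le0$. Marginal cost is concave exactly when $q$ is convex.

\subsection{Learning and screening}

A signal matters only through the distribution $G$ of posterior means. We rank buyers from the top and describe $G$ by its \emph{profile} $v:(0,1]\to[0,1]$. This is the nonincreasing, left-continuous function giving the posterior value at rank $s$. Write $I_v(s)=\int_0^sv$, and let $I_H$ be the same function for the prior. A profile is feasible if and only if $I_v\le I_H$, with equality at rank one. An \emph{optimum} is a feasible profile that maximizes $J$.

Let $r$ be the least concave majorant of the raw revenue $sv(s)$. Its left derivative $z$ is the ironed virtual value. The seller supplies quality $q(z(s))$ at rank $s$, and
\begin{equation}\label{eq:J}
 J(v)=\int_0^1F(v(s),z(s))\dd s,\qquad F(y,z)=(y-z)q(z)+\beta\pi(z).
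\end{equation}
This formula holds for every distribution on $[0,1]$, and $J$ is weakly continuous \citep[Section~2.2]{K}. Hence an optimum exists.

A second expression for $J$ is useful. For a unit cost $\kappa>0$, let $s_\kappa$ be the mass of ranks with $z>\kappa$. It is the smallest maximizer of $s[v(s)-\kappa]$. Put
\[
 \Pi_\kappa=r(s_\kappa)-\kappa s_\kappa,\qquad S_\kappa=I_v(s_\kappa)-\kappa s_\kappa.
\]
These are profit and total surplus when a monopolist with unit cost $\kappa$ sells a single good. Since $\pi(z)=\int_0^z(z-\kappa)\dd q(\kappa)$, Fubini's theorem gives
\begin{equation}\label{eq:layers}
 J(v)=\int_0^1\bigl[S_\kappa+(\beta-1)\Pi_\kappa\bigr]\dd q(\kappa).
\end{equation}

\subsection{The product line}

Let $T$ be the mass of buyers who receive positive quality. The \emph{product line} $X$ is the support of the distribution of their qualities. A product is \emph{isolated} if it is an isolated point of $X$. If $X$ is infinite, it has a lowest accumulation point $x^*$, and all products below $x^*$ are isolated.

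A trading buyer is \emph{bunched} if a positive mass of buyers purchase her quality. A \emph{separating interval} is a nondegenerate interval of ranks on which posterior values are continuous and both values and qualities are strictly monotone. Its buyers purchase a continuum of products.

\section{Isolated Products and the Weight on Profit}

Our first result needs no restriction beyond Assumption~\ref{ass:cost}.

\begin{theorem}[Counting the basic products]\label{thm:count}
Fix $\beta\ge1$, any prior, and any cost satisfying Assumption~\ref{ass:cost}. If an optimum has an infinite product line $X$, then some product lies below $x^*$, and
\begin{equation}\label{eq:count}
 \beta\le1+\sum_{x\in X,\;x<x^*}\Bigl(1-\frac{x}{x^*}\Bigr).
\end{equation}
In particular, more than $\beta-1$ isolated products lie below $x^*$.
\end{theorem}

To interpret \eqref{eq:count}, suppose a continuous range starts at $x^*$. Pooling a few buyers at its bottom raises the price there with a negligible loss of efficiency. Per unit increase in the revenue curve, this converts $x^*$ units of rent into profit, which is worth $(\beta-1)x^*$ to the designer.

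The higher price also tempts the seller to degrade the products below. To prevent this, the designer must raise the revenue curve by the same amount at each of them. It can do so by steering high-valuation buyers toward them, and for a product of quality $x$ this sacrifices at most $x^*-x$ units of surplus. The range survives only if these sacrifices add up to at least the gain.

A similar comparison limits the sales of the continuous range.

\begin{proposition}[The share of unbunched buyers]\label{prop:share}
Fix $\beta>1$, any prior, and any cost satisfying Assumption~\ref{ass:cost}. At every optimum, the trading buyers who are not bunched have mass at most $e^{1-\beta}T$.
\end{proposition}

\section{Convex Marginal Cost}

Convex marginal cost is a leading case in \citet{K}, since it implies his curvature condition at every $\beta<1$. Within this class, the count in Theorem~\ref{thm:count} is attained.

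\begin{theorem}[A continuum at any finite weight]\label{thm:sharp}
Fix an integer $n\ge1$ and $\beta\in(1,n+1)$. There are a prior with $n+1$ valuations and a cost satisfying Assumption~\ref{ass:cost}, with smooth convex marginal cost, such that every optimum has a separating interval. Its qualities begin at $x^*$, and exactly $n$ products lie below $x^*$.
\end{theorem}

The prior and the cost depend on $\beta$ and $n$. Taking $n=1$ shows that a binary prior can produce a continuum at any $\beta\in(1,2)$. The two theorems together identify the weights that are consistent with a given count.

\begin{corollary}\label{cor:iff}
Let $\beta>1$ and let $n\ge0$ be an integer. An infinite product line with exactly $n$ products below its lowest accumulation point is optimal for some prior and some cost satisfying Assumption~\ref{ass:cost} if and only if $\beta<n+1$.
\end{corollary}

The construction uses widely spaced valuations. Each of the lower $n$ generates revenue close to one, and the highest generates $1+\eta$. Under full revelation, the seller serves only the top group. Most of the surplus comes from that group, but $\eta$ is so small that the designer prefers to remove the revenue gap and have the others served.

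There are two ways to do so. The designer can pool some top buyers with each lower group until all revenues equal $1+\eta/(n+1)$. This destroys $\eta n/(n+1)$ units of profit at the top, at a cost of $\beta\eta n/(n+1)$. Alternatively, it can leave the top buyers with dispersed beliefs, so that revenue from them falls to one and they keep $\eta$ as rent. This costs $(\beta-1)\eta$. The second way is cheaper exactly when $\beta<n+1$. The proof shows that the best way to create this rent is a separating interval.

\section{Concave Marginal Cost}

That construction needs low qualities to react sharply to small changes in virtual value. Concave marginal cost rules this out, and a single threshold then applies to all priors.

\begin{theorem}[Finite menus when profit counts twice]\label{thm:finite}
Maintain Assumption~\ref{ass:cost}.
\begin{enumerate}
\item[(i)] If $c'$ is concave and $\beta\ge2$, then for every prior, every optimum has a finite product line $x_1<\dots<x_K$. Moreover, $K\le x_K/x_1$.
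\item[(ii)] If $c(x)=x^2/2$ and $1\le\beta<2$, there is a prior on $[0,1]$ under which every optimum has an infinite product line.
\end{enumerate}
\end{theorem}

Consider the marginal value to the designer of raising the virtual value of a product's buyers. In part (i), this marginal value rises from each product to the next by weakly increasing steps. It is bounded, so the line must end.

In part (ii), the gap between the two highest products determines how far above them a valuation can lie without receiving its own product. For $\beta<2$, that distance is smaller than the gap. We can therefore keep adding rare valuations at geometrically shrinking distances, and each addition creates a new product. The resulting prior may have infinite support, and we do not claim that the product line is uncountable.

\section{Conclusion}

A rich product line need not indicate an intermediary that favors consumers. With convex marginal cost, a continuum is consistent with any finite weight on profit. What it does reveal depends on the products beneath it: each isolated product accounts for at most one unit of weight above one. With concave marginal cost, any infinite line shows that profit counts less than twice as much as consumer surplus.

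Two questions remain open. We have not shown that the share $e^{1-\beta}$ in Proposition~\ref{prop:share} is the best possible. Nor have we shown that Theorem~\ref{thm:sharp} needs $n+1$ valuations, that is, that priors with $N$ valuations always yield finite menus when $\beta\ge N$.

\appendix
\section*{Appendix}

\section{Preliminaries}\label{app:prelim}

Write $U(s)=r(s)/s$. This function is nonincreasing, and $z\le v\le U$. A \emph{face} is a maximal interval $[\ell,t]$ of positive length on which $r$ is affine. We say that it \emph{ends} at $t$, and that it is \emph{pure} if $v$ is constant on $(\ell,t]$. A rank is \emph{extreme} if it is not interior to a face, and a \emph{contact} if $v=U$ there. Every positive extreme rank is a contact. The ranks $T$ and $s_\kappa$ are extreme.

If $U(t)=z(t)$, then $r$ is linear and $v$ is constant on $(0,t]$. Thus a face starting at rank zero is pure, and every other face has a positive intercept.

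We use three results from \citet{K}.
\begin{enumerate}
\item[(K1)] (Lemma 2.) On a face with positive intercept, replace $v$ by $\min\{U,\lambda\}$, with $\lambda$ chosen to preserve its integral. This is a mean-preserving contraction, and it leaves $r$ and $J$ unchanged.
\item[(K2)] (Lemma 4.) Under Assumption~\ref{ass:cost}, with a finite prior and any finite $\beta\ge0$, every face of an optimum with positive slope and positive intercept is pure.
\item[(K3)] (Appendix F.1.3.) The feasible set varies continuously with the prior in the weak topology. The proof does not use finite support. Since $J$ is continuous, the set of optima is upper hemicontinuous in the prior.
\end{enumerate}
Any change $\tilde v-v$ that integrates to zero and changes sign once, from negative to positive, is a mean-preserving contraction. It therefore preserves feasibility.

\paragraph{The marginal value of virtual value.} For $z>0$, define
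\[
 g(y,z)=\partial_zF(y,z)=(y-z)q'(z)+(\beta-1)q(z).
\]
This function is continuous and strictly increasing in $y$, and $g(y,z)\ge(\beta-1)q(z)$ when $z\le y$. If $0<z<z'\le y$ and $\bar g\ge(\beta-1)q(z')$, then
\begin{equation}\label{eq:star}
 \int_z^{z'}[g(y,u)-\bar g]\dd u\le\int_z^{z'}(y-u)q'(u)\dd u\le(y-z)[q(z')-q(z)].
\end{equation}

\paragraph{Raising a point.} Fix $t>0$ and $\delta>0$. Let $\zeta=\min_{0\le s<t}[r(t)+\delta-r(s)]/(t-s)$, and let $a$ be the smallest minimizer. The least concave function on $[0,t]$ above $r$ and the point $(t,r(t)+\delta)$ equals $r$ up to $a$ and has slope $\zeta$ afterward. Moreover,
\begin{equation}\label{eq:lift}
 z\le\zeta\text{ on }(a,t],\qquad\int_a^t(\zeta-z)=\delta,\qquad\zeta\to z(t)\text{ as }\delta\downarrow0.
\end{equation}

\begin{lemma}[Free disposal]\label{lem:disposal}
If a profile satisfies $I_v\le I_H$, then $J(v)$ is at most the optimal value, even if $I_v(1)<I_H(1)$.
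\end{lemma}

\begin{proof}
Choose $\lambda$ so that $\hat v=\max\{v,\lambda\}$ has the prior mean. Then $I_{\hat v}$ equals $I_v$ up to some rank $a$ and is affine afterward. Concavity of $I_H$ makes $\hat v$ feasible.

Each $\Pi_\kappa$ is weakly higher under $\hat v$, and the new cutoff $s_\kappa$ is either at most $a$ or equal to one. In the first case it is also the old cutoff, and $S_\kappa$ is unchanged. Otherwise $\lambda>\kappa$, and the new surplus is $\int(\hat v-\kappa)\ge\int(v-\kappa)_+$, which is at least the old one. By \eqref{eq:layers} and $\beta\ge1$, we have $J(\hat v)\ge J(v)$.
\end{proof}

\section{The bottom of the product line}\label{app:count}

\subsection{The run of pure faces}

Fix an optimum and set $t_0=T$. If $t_{j-1}>0$ and a pure face ends at $t_{j-1}$, call it $B_j=[t_j,t_{j-1}]$ and continue. We call $B_1,B_2,\dots$ the \emph{run}. It may reach rank zero, be infinite, or \emph{stop} at some $t_k>0$ where no pure face ends.

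Let $m_j$, $y_j$, and $z_j$ be the length, posterior value, and slope of $B_j$. Then $0<z_1<z_2<\cdots$. Put
\[
 x_j=q(z_j),\qquad g_j=g(y_j,z_j),\qquad g_0=0,\qquad\mu_j=g_j-g_{j-1}.
\]
If $t_j>0$, let $e_j=U(t_j)-z_j>0$. Since $m_jz_j=t_{j-1}y_j-t_jU(t_j)$,
\begin{equation}\label{eq:e}
 t_{j-1}[U(t_j)-y_j]=m_je_j.
\end{equation}

Several changes below raise revenue at $t_{j-1}$ by a small $\delta$ and leave posterior values at larger ranks unchanged. For $j>1$, this lowers the slope of $B_{j-1}$ by $\delta/m_{j-1}$. For $j=1$, the excluded buyers remain excluded. In both cases, the contribution to $J$ of the ranks beyond $t_{j-1}$ changes by $-g_{j-1}\delta+o(\delta)$.

\begin{lemma}[Adjacent products]\label{lem:adjacent}
If $B_j$ and $B_{j+1}$ belong to the run, then
\begin{equation}\label{eq:adjacent}
 e_j(\mu_j-\mu_{j+1})\le\int_{z_j}^{z_{j+1}}[g(y_{j+1},u)-g_{j+1}]\dd u.
\end{equation}
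Consequently, $\mu_j+x_j\le\mu_{j+1}+x_{j+1}$.
\end{lemma}

\begin{proof}
Write $y=y_{j+1}=U(t_j)$. Take a small mass $h$ from $B_{j+1}$ and pool it with $B_j$ at the mean of the combined group. To first order, $y_j$ rises by $h(y-y_j)/m_j$. By \eqref{eq:e}, revenue at $t_{j-1}$ rises by $he_j$. The contact between the two faces moves to $(t_j-h,r(t_j)-hy)$.

Hence, to first order, $z_j$ rises by $2he_j/m_j$ and $z_{j+1}$ falls by $h(y-z_{j+1})/m_{j+1}$. The slopes remain ordered. The derivative of $J$ at $h=0$ is
\[
 F(y,z_j)-F(y,z_{j+1})-(y-z_{j+1})g_{j+1}+2e_jg_j-e_jg_{j-1},
\]
where we used $F(y_j,z_j)+(y-y_j)x_j=F(y,z_j)$. It must be nonpositive. Substituting $y-z_{j+1}=e_j-(z_{j+1}-z_j)$ gives \eqref{eq:adjacent}. By \eqref{eq:star}, the right side of \eqref{eq:adjacent} is at most $e_j(x_{j+1}-x_j)$.
\end{proof}

\begin{lemma}[Where the run stops]\label{lem:stop}
Suppose the run stops at $t=t_k>0$, and write $y^*=U(t)$ and $z^*=z(t)$. Then $k\ge1$ and
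\[
 g_k\ge g(y^*,z^*),\qquad z_k<z^*,\qquad\mu_k+x_k\le q(z^*).
\]
\end{lemma}

\begin{proof}
No pure face ends at $t$, so $y^*>z^*$. We may assume that there are contacts $t'<t$ arbitrarily close to $t$. If no face ends at $t$, this is automatic. If an impure face ends there, (K1) gives an optimum with the same curve and run, and with $v=U$ just to the left of $t$.

\emph{Raising revenue at $t$.} For such a contact $t'$, set $\delta=t[U(t')-y^*]/2$. As $t'\uparrow t$, the ratio $\delta/(t-t')$ tends to $(y^*-z^*)/2>0$. Take $a$ and $\zeta$ from \eqref{eq:lift}. Since $\delta\le(t-a)(\zeta-z^*)$ and $\zeta\to z^*$, we eventually have $t-a\ge2(t-t')$ and $\zeta<y^*$.

On $(a,t']$ we have $v\ge y^*+2\delta/t$, and on $(t',t]$ we have $v\ge y^*$. So the average of $v$ on $(a,t]$ is at least $y'=y^*+\delta/t$. We can therefore choose $\lambda\ge y'$ so that
\[
 \tilde v=\min\{\lambda,\max\{v,y'\}\}
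\]
has the same integral as $v$ on $(a,t]$. Leave $v$ unchanged elsewhere. This is a mean-preserving contraction.

Raw revenue at $t$ is now $r(t)+\delta$. On $(a,t]$ it is at most $\max\{r(s),sy'\}$, which lies below the line of slope $\zeta$ through the raised point. The new virtual value on $(a,t]$ is thus $\zeta$. Quality is constant there, so the rearrangement of posterior values has no direct effect on $J$. Hence
\[
 J(\tilde v)-J(v)=\int_a^t\int_{z(s)}^{\zeta}g(v(s),u)\dd u\dd s+L,
\]
where $L=0$ if $k=0$ and $L=-g_k\delta+o(\delta)$ otherwise.

The double integral is strictly positive, so $k\ge1$ and $z^*\ge z_k>0$. Because $v\ge y^*$ on $(a,t]$, \eqref{eq:lift} shows that it is at least $g(y^*,z^*)\delta+o(\delta)$. Thus $g_k\ge g(y^*,z^*)$. By \eqref{eq:e}, $y^*>y_k$. Since $g$ is strictly increasing in $y$, this excludes $z^*=z_k$.

\emph{Moving buyers to $B_k$.} Now instead pool the ranks $(t',t]$ with $B_k$ at their joint mean, and put $h=t-t'$. To first order, revenue at $t_{k-1}$ rises by $he_k$, and the slope of the enlarged face rises by $h(e_k+z^*-z_k)/m_k$. This slope stays below $z^*$, so the curve on $[0,t']$ is unchanged. The change in $J$, divided by $h$, tends to
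\[
 F(y^*,z_k)-F(y^*,z^*)+(e_k+z^*-z_k)g_k-e_kg_{k-1}
 =e_k\mu_k-\int_{z_k}^{z^*}[g(y^*,u)-g_k]\dd u.
\]
This must be nonpositive. Since $g_k\ge(\beta-1)q(z^*)$, inequality \eqref{eq:star} gives $\mu_k\le q(z^*)-x_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
The product line is infinite, so the run does not reach rank zero in finitely many steps.

Suppose it stops at $t_k$, and put $\bar x=q(z(t_k))$. By Lemma~\ref{lem:stop}, $k\ge1$, and the products below $\bar x$ are exactly $x_1,\dots,x_k$. So $\bar x\le x^*$. Lemmas~\ref{lem:adjacent} and~\ref{lem:stop} give $\mu_j\le\bar x-x_j$ for every $j\le k$, and
\[
 (\beta-1)\bar x\le g_k=\sum_{j\le k}\mu_j\le\sum_{j\le k}(\bar x-x_j).
\]
Dividing by $\bar x$ and using $\bar x\le x^*$ proves \eqref{eq:count}.

Suppose the run is infinite. Then $x_j\uparrow x^*$. The $g_j$ are bounded, because $z_j\in[z_1,1]$. If the nondecreasing sequence $\mu_j+x_j$ ever exceeded $x^*$, all later $\mu_j$ would be bounded away from zero, and $g_j$ would diverge. Hence $\mu_j\le x^*-x_j$ for all $j$, and $(\beta-1)x_k\le g_k\le\sum_j(x^*-x_j)$. Letting $k\to\infty$ proves \eqref{eq:count}.

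In both cases the sum in \eqref{eq:count} is nonempty and each term is below one. It therefore has more than $\beta-1$ terms.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:share}}

\begin{proof}
Up to a null set, the unbunched buyers occupy the set $E$ of ranks in $(0,T)$ that belong to no face. Almost every $t\in E$ is a density point of $E$ at which $z$ has a finite derivative. It suffices to show that $\Lambda:=\log(T/t)\ge\beta-1$ at each such $t$.

Put $y=U(t)$ and $d=y-z(t)>0$. We have $v=U$ on $E$ and $U'(t)=-d/t$. Monotonicity of $v$ and the density property then give $\int_{t-h}^t(v-y)\sim dh^2/(2t)$ as $h\downarrow0$. For $t-h\in E$, define $\delta$ by
\[
 \int_{t-h}^t(v-y)=\delta(\Lambda+h/t).
\]
Thus $\delta$ is of exact order $h^2$. Replace $v$ by $y+\delta/t$ on $(t-h,t]$ and by $v(s)+\delta/s$ on $(t,T]$. For small $h$, this is a profile and a mean-preserving contraction.

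The new revenue curve is $r+\delta$ on $[t,T]$. It equals $r$ up to some $a\le t-h$, and on $[a,t]$ it has a constant slope $\zeta\in[z(t),z(t-h)+\delta/h]$. Hence $\zeta=z(t)+O(h)$. Also $a\to t$, since $z\le\zeta$ on $(a,t-h]$ and $t$ belongs to no face. We have $\int_a^t(\zeta-z)=\delta$, and the integrand can be negative only on $(t-h,t]$, where it is $O(h)$. So $\int_a^t|\zeta-z|=O(\delta)$.

The change in virtual values therefore contributes $g(y,z(t))\delta+o(\delta)$ to $J$. The change in posterior values contributes $-q(\zeta)\Lambda\delta$ on $(t-h,t]$ and a nonnegative amount on $(t,T]$. Optimality requires $\Lambda q(z(t))\ge g(y,z(t))\ge(\beta-1)q(z(t))$.
\end{proof}

\section{A continuum above $n$ isolated products}\label{app:sharp}

\subsection{The construction}

Put $N=n+1$ and $\psi(\theta)=\theta/(1+\theta)$. We choose a small $w>0$ and then a small $\eps>0$. For $1\le i\le N$, set
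\[
 \omega_i=\eps^{2(N-i)},\qquad W_i=w^{N-i},\qquad\eta=w^N,\qquad M_i=N-i+1+\eta.
\]
The prior puts mass $1/\omega_i$ on $\omega_i$ for $i\le n$, and mass $1+\eta$ on $\omega_N=1$. Thus $M_i$ is the total valuation of the buyers at or above $\omega_i$. Payoffs are proportional to the population, so we do not normalize its mass, which is at most $2/\omega_1$. Define the cost by $c'=q^{-1}$, where
\[
 q(z)=\sum_{i=1}^NW_i\,\psi\Bigl(\frac{z}{\eps\omega_i}\Bigr)+\sqrt\eps\,\psi\Bigl(\frac{z}{\sqrt\eps\,\omega_1}\Bigr),\qquad0\le z\le2.
\]
This function is smooth and concave, with $q'>0$. Hence Assumption~\ref{ass:cost} holds with $\bar Q=q(2)$, and marginal cost is convex.

Given a profile and $\theta>0$, let $s_i$, $S_i$, and $\Pi_i$ be the cutoff, surplus, and profit at unit cost $\theta\eps\omega_i$. Define
\[
 \Phi(\theta)=\sum_iW_i[S_i+(\beta-1)\Pi_i],\qquad\Phi^*=\sum_iW_i(M_i+\beta-1),
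\]
and
\[
 D(\theta)=M_N-S_N+|\Pi_N-1|.
\]
In this subsection, the constants in $O(\cdot)$ depend only on $\beta$ and $n$. All claims hold for $w$ below a bound depending only on $\beta$ and $n$, and for $\eps$ small given $w$. By \eqref{eq:layers}, $J=\int_0^\infty\Phi\dd\psi+O(\sqrt\eps)$ whenever $I_v\le I_H$.

Consider a feasible profile and $\theta\ge\sqrt\eps$. The $i$th unit cost exceeds every valuation below $\omega_i$. Both profit and rent fall with unit cost. Hence
\begin{equation}\label{eq:basic}
 \Pi_i\le S_i\le M_i,\qquad\Pi_i\ge\Pi_{i+1},\qquad S_i-\Pi_i\ge S_{i+1}-\Pi_{i+1}.
\end{equation}
Call the index $i\le n$ \emph{served} if $S_i>M_{i+1}+1/(2\beta)$. We always have
\[
 S_i\le I_H(s_i)\le M_{i+1}+\omega_is_i,\qquad s_{i+1}\le\frac{M_1}{\theta\eps\omega_{i+1}}\le\frac{M_1\sqrt\eps}{\omega_i}.
\]
Buyers at ranks in $(s_{i+1},s_i]$ have values at least $v(s_i)$, so $S_i\ge S_{i+1}+(1-s_{i+1}/s_i)\Pi_i$. A served index therefore satisfies
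\begin{equation}\label{eq:served}
 s_i\ge\frac1{2\beta\omega_i},\qquad\frac{s_{i+1}}{s_i}=O(\sqrt\eps),\qquad S_i\ge S_{i+1}+\Pi_i-O(\sqrt\eps).
\end{equation}

\begin{lemma}[Payoff bounds]\label{lem:bounds}
Let $2\gamma=\min\{\beta-1,(N-\beta)/(2n)\}>0$. Take a feasible profile and $\theta\ge\sqrt\eps$.
\begin{enumerate}
\item[(i)] If every index is served, then $\Phi\le\Phi^*-\gamma D+O(\sqrt\eps)$ and $|\Pi_i-1|\le nD+O(\sqrt\eps)$ for all $i$.
\item[(ii)] Otherwise, $\Phi\le\Phi^*-W_1/4$.
\end{enumerate}
Moreover, the optimal value is at least $\Phi^*-O(\sqrt\eps)$.
\end{lemma}

\begin{proof}
Write $u=M_N-S_N\ge0$ and $\xi=\Pi_N-1\le\eta$, so that $D=u+|\xi|$. Let $k$ be the largest unserved index, with $k=0$ if there is none. Summing \eqref{eq:served} and using $S_{k+1}\le M_{k+1}$ gives
\begin{equation}\label{eq:budget}
 \sum_{k<i\le n}(\Pi_i-1)\le u+O(\sqrt\eps).
\end{equation}
Each $\Pi_i-1$ is at least $\xi$. Together with \eqref{eq:served} and \eqref{eq:budget}, this yields
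\begin{equation}\label{eq:close}
 |\Pi_i-1|\le nD+O(\sqrt\eps),\qquad M_i-S_i\le nD+O(\sqrt\eps)\qquad(k<i\le N).
\end{equation}
The terms of $\Phi-\Phi^*$ with $k<i\le n$ thus total at most $O(w)D+O(\sqrt\eps)$. The term with $i=N$ is $-u+(\beta-1)\xi$.

Suppose $k=0$. If $\xi<0$, this last term is at most $-2\gamma D$. If $\xi\ge0$, then \eqref{eq:budget} gives $n\xi\le u+O(\sqrt\eps)$. In that case the term is at most $-u(N-\beta)/n+O(\sqrt\eps)$, and $D\le2u+O(\sqrt\eps)$. For small $w$, (i) follows.

Suppose $k\ge1$. The term with $i=N$ is at most $\beta\eta-2\gamma D$. Since $k$ is unserved, $S_k\le M_k-1+1/(2\beta)$. By \eqref{eq:basic} and \eqref{eq:close},
\[
 \Pi_k\le\Pi_{k+1}+S_k-S_{k+1}\le1+\frac1{2\beta}+2nD+O(\sqrt\eps).
\]
So the $k$th term is at most $-W_k/2+O(w)D+O(\sqrt\eps)$. The terms with $i<k$ total at most $O(w)W_k$, and $\eta\le wW_k$. This proves (ii).

For the lower bound, put $\hat s_N=2$ and $\hat s_i=(1-i\sqrt\eps)/\omega_i$ for $i\le n$. Consider the profile equal to one on $(0,2\eta]$, to $(1-N\sqrt\eps)/2$ on $(2\eta,2]$, to $\omega_i$ on $(\hat s_{i+1},\hat s_i]$, and to zero afterward. It satisfies $I_v\le I_H$, because $I_v(2)\le1+\eta$ and the prior's profile is at least $\omega_i$ up to rank $\hat s_i$.

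Revenue at $\hat s_i$ is $1-i\sqrt\eps$. The virtual value is at least $1/4$ on $(0,2]$, and it lies in $[\sqrt\eps\,\omega_i,2\sqrt\eps\,\omega_i]$ on $(\hat s_{i+1},\hat s_i]$. For $\sqrt\eps\le\theta<1/\sqrt\eps$, we thus have $s_i=\hat s_i$, $\Pi_i=1-O(\sqrt\eps)$, and $S_i=M_i-O(\sqrt\eps)$. The other values of $\theta$ have $\psi$-measure $O(\sqrt\eps)$. Lemma~\ref{lem:disposal} completes the proof.
\end{proof}

Now fix an optimum. By Lemma~\ref{lem:bounds}, $\int(\Phi^*-\Phi)\dd\psi\le O(\sqrt\eps)$. The integrand is bounded, and it is at least $-O(\sqrt\eps)$ for $\theta\ge\sqrt\eps$. Hence, for each fixed $\theta_0>0$ and small $\eps$, there is $\theta\in[\theta_0,2\theta_0]$ at which
\begin{equation}\label{eq:good}
 \text{every index is served, and}\quad D(\theta)\le\frac{O(\sqrt\eps)}{\psi(2\theta_0)-\psi(\theta_0)}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sharp}}

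\begin{proof}
We use the run from Appendix~\ref{app:count}, which is nonempty by Lemma~\ref{lem:stop}. All estimates are uniform over optima.

\emph{Step 1: the lowest product.} Apply \eqref{eq:good} with $\theta_0=1$. Then
\[
 r(s_1)-r(s_2)\le\Pi_1-\Pi_2+\theta\eps\omega_1s_1=O(\sqrt\eps),\qquad s_1-s_2\ge\frac1{4\beta\omega_1}.
\]
By concavity of $r$, the slope of $B_1$ satisfies $z_1\le C\sqrt\eps\,\omega_1$, where $C$ depends only on $\beta$ and $n$. Feasibility gives $y_1\ge\omega_1$. The last term in the definition of $q$ therefore gives
\[
 \mu_1=g_1\ge(y_1-z_1)q'(z_1)\ge\rho:=\psi'(C)/2.
\]
The constant $\rho$ does not depend on $w$. We now fix $w\le\rho/16$ and let $\eps\to0$.

\emph{Step 2: exactly $n$ lower products.} Apply \eqref{eq:good} with $\theta_0=\rho/16$. From now on, $s_i$, $S_i$, and $\Pi_i$ refer to the resulting $\theta$. Put $\tau=s_N$. Then
\begin{equation}\label{eq:tau}
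 r(\tau)\ge1-o(1),\qquad M_1-I_v(\tau)\le n+o(1),\qquad R:=I_v(\tau)-r(\tau)\to\eta.
\end{equation}
At ranks beyond $\tau$, quality is at most $q(2\theta_0\eps)\le2\theta_0+2w+\sqrt\eps<\rho/2$. Lemma~\ref{lem:adjacent} gives $\mu_j+x_j\ge\rho$ throughout the run. By Lemma~\ref{lem:stop}, the run cannot stop at a rank larger than $\tau$. Also, $\mu_j\ge\rho/2$ for every $B_j\subset[\tau,T]$.

For such a face, put $\sigma_j=m_j/t_{j-1}$. We claim that $\sigma_j$ is bounded away from zero. Raise $y_j$ by $\delta/t_{j-1}$, and call the resulting profile $v_\delta$. The curve has a kink at $t_j$, by Lemma~\ref{lem:stop} if the run stops there. So $J(v_\delta)\ge J(v)+\mu_j\delta+o(\delta)$. The integral $I_{v_\delta}$ equals $I_v$ up to $\tau$ and exceeds it by at most $\sigma_j\delta$ afterward.

Next set the values of a random fraction $\alpha$ of buyers to zero. This multiplies $J$ by $1-\alpha$, and the new integral at rank $(1-\alpha)s$ is $(1-\alpha)I_{v_\delta}(s)$. The function
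\[
 s\mapsto I_v((1-\alpha)s)-(1-\alpha)I_v(s)
\]
is nonnegative and nondecreasing, and it equals $\alpha R+o(\alpha)$ at $\tau$. With $\alpha=2\sigma_j\delta/R$ and $\delta$ small, the new integral is therefore at most $I_v$ everywhere. Lemma~\ref{lem:disposal} gives $\mu_j\le2\sigma_jJ(v)/R$. Since $J(v)$ is bounded and $R\to\eta$, we obtain $\sigma_j\ge\underline\sigma>0$, with $\underline\sigma$ independent of $\eps$.

On the other hand, $\sigma_j=m_jy_j/r(t_{j-1})\le m_jy_j/r(\tau)$. By \eqref{eq:tau},
\begin{equation}\label{eq:sum}
 \sum_{B_j\subset[\tau,T]}\sigma_j\le n+o(1).
\end{equation}
So the run covers $[\tau,T]$ with a bounded number of faces. The product of $1-\sigma_j$ over the faces in $[s_{i+1},s_i]$ equals $s_{i+1}/s_i$, which tends to zero by \eqref{eq:served}. Each of these $n$ intervals thus contains a face with $\sigma_j=1-o(1)$. A further face would violate \eqref{eq:sum}. Hence $[\tau,T]$ consists of exactly $n$ faces, and $B_n=[\tau,s_n]$.

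\emph{Step 3: almost every rank in $(0,\tau)$ is a contact.} Write $y^*=U(\tau)$, $z^*=z(\tau)\ge\theta_0\eps$, and $b=\max\{y_n,\omega_n\}$. Since $y_n\le M_1/s_n$, \eqref{eq:served} gives $b=O(\eps^2)$. Thus $z_n\le b<z^*$. Also $y^*<1$, because $R>0$.

Suppose $\int_0^\tau(U-v)>0$. For small $h>0$, put $y'=[r(\tau)-hb]/(\tau-h)$ and define
\[
 \tilde v=\max\{y',\,v+\lambda(U-v)\}\ \text{ on }(0,\tau-h],\qquad\tilde v=y_n\ \text{ on }(\tau-h,\tau],
\]
with $\tilde v=v$ afterward. Choose $\lambda\in[0,1]$ so that
\begin{equation}\label{eq:match}
 \int_0^{\tau-h}(\tilde v-v)=\int_{\tau-h}^\tau(v-b).
\end{equation}
This is possible. At $\lambda=0$, the left side is at most $(\tau-h)(y'-y^*)=h(y^*-b)$, which does not exceed the right side. At $\lambda=1$, it stays bounded away from zero as $h\to0$.

We check that $I_{\tilde v}\le I_H$. Since $\tau=O(1/\eps)<1/\omega_n$, on $[0,\tau]$ we have
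\[
 I_H(s)=\min\{s,\;1+\eta+\omega_n(s-1-\eta)\}.
\]
The first bound holds because $\tilde v\le1$. The function $I_{\tilde v}(s)-\omega_ns$ increases on $[0,\tau-h]$, and by \eqref{eq:match} its final value is at most $I_v(\tau)-\omega_n\tau$. This gives the second bound on that interval. For $s\ge\tau$, we have $I_{\tilde v}(s)=I_v(s)-h(b-y_n)\le I_H(s)$. Concavity of $I_H$ covers $[\tau-h,\tau]$.

Raw revenue at $\tau-h$ is now $r(\tau)-hb$, which exceeds $r(\tau-h)$ by some $\delta\ge h(z^*-b)$. On $[0,\tau-h]$, the new curve is obtained by raising this point as in \eqref{eq:lift}. On $[\tau-h,s_n]$, it is affine with slope $(m_nz_n+hb)/(m_n+h)\in[z_n,b]$. Beyond $s_n$ it is unchanged.

Put $q^*=q(z^*)$. On $(0,\tau-h]$, the higher posterior values add at least $q^*h(y^*-b)$ to $J$, and the higher virtual values add at least $(\beta-1)q^*\delta$. The ranks $(\tau-h,\tau]$ lose at most $hF(y^*,z^*)+o(h)$. The ranks in $B_n$ weakly gain. Hence
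\[
 \liminf_{h\downarrow0}\frac{J(\tilde v)-J(v)}h\ge\beta\bigl[(z^*-b)q^*-\pi(z^*)\bigr]=\beta\Bigl[\int_0^{z^*}\kappa\dd q(\kappa)-bq^*\Bigr].
\]
The integral is at least $\eps\int_0^{\theta_0}\theta\dd\psi(\theta)$, whereas $bq^*=O(\eps^2)$. For small $\eps$ the gain is positive, contradicting Lemma~\ref{lem:disposal}. So $v=U$ almost everywhere on $(0,\tau)$.

\emph{Step 4: separation.} By (K2), a face in $[0,\tau]$ with positive intercept would be pure. It would then have $v<U$ on its interior, which Step 3 excludes. The only possible face in $[0,\tau]$ therefore starts at zero. Let $\ell$ be its end, with $\ell=0$ if there is no such face. Since $R>0$, we have $\ell<\tau$.

On $(\ell,\tau)$, the virtual value is strictly decreasing, and $v=U$ is continuous and strictly decreasing. This is a separating interval, and $x^*=q(z^*)$. The run stops at $\tau$, so Lemma~\ref{lem:stop} gives $x_n<x^*$. The products below $x^*$ are exactly $x_1,\dots,x_n$.
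\end{proof}

\section{Concave marginal cost}

\subsection{Proof of Theorem~\ref{thm:finite}(i)}

\begin{proof}
Here $q$ is convex and $\beta\ge2$. For $0<z<z'\le y$,
\[
 g(y,z')-g(y,z)\ge q(z')-q(z)-(z'-z)q'(z)\ge0.
\]
So $g$ is nondecreasing in its second argument. If the run stopped, we would have $g(y^*,z^*)\ge g(y^*,z_k)>g_k$, contrary to Lemma~\ref{lem:stop}.

The right side of \eqref{eq:adjacent} is nonpositive, so $\mu_{j+1}\ge\mu_j$. Hence $g_k\ge kg_1>0$ for every $k$. Since $g\le q'(1)+(\beta-1)q(1)$, the run reaches rank zero after finitely many steps, say $K$. The last face has $y_K=z_K$, so
\[
 (\beta-1)x_K=g_K\ge Kg_1\ge K(\beta-1)x_1.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}(ii)}

Now $q(z)=z$ for $z\ge0$. Put $\lambda_0=2(\beta-1)/\beta<1$. When a product line is finite, its highest quality $p$ equals the highest posterior value, which is an atom. Define the \emph{top gap} as the distance from $p$ to the next product, or to zero if there is none.

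\begin{lemma}[The top gap]\label{lem:gap}
Let $\bar v=\max\operatorname{supp}H$. If an optimum has a finite product line with highest quality $p$ and top gap $\Delta$, then $\bar v-p\le\lambda_0\Delta$.
\end{lemma}

\begin{proof}
Take $y\in(p,\bar v)$, and let $m$ be the mass at $p$. Split this atom into mass $h$ at $y$ and the remainder at $p'$, preserving its mean. Then $m(p-p')=h(y-p)+o(h)$. For a posterior value $Y$, the function $t\mapsto\mathbb E(Y-t)_+$ changes only on $(p',y)$, where it is $O(h)$. The prior's counterpart is bounded away from zero there. So the split is feasible for small $h$.

Demand at prices up to $p'$ is unchanged, and demand at higher prices tends to zero with $h$. We compare the integrand in \eqref{eq:layers} on three ranges.
\begin{itemize}
\item For $\kappa<p-\Delta$, the optimal price is below $p'$ and nothing changes.
\item For $p-\Delta<\kappa<p$, profit falls by at most $m(p-p')$. Surplus does not fall unless the seller charges more than $p'$. That happens only on a set of costs whose measure tends to zero, and there the loss is $O(h)$, since surplus is at least profit.
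\item For $p<\kappa<y$, the integrand rises by $\beta h(y-\kappa)$.
\end{itemize}
The change in $J$ is thus at least $h(y-p)[\beta(y-p)/2-(\beta-1)\Delta]+o(h)$. Optimality gives $y-p\le\lambda_0\Delta$. Let $y\uparrow\bar v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(ii)]
We begin with two observations. First, if $G_l\to G$ weakly, then every product under $G$ is a limit of products under $G_l$. Indeed, the monopoly profit $\Pi_\kappa=\int(z-\kappa)_+$ is weakly continuous in $G$ for each $\kappa$. So the distribution of $\max\{z,0\}$ converges weakly.

Second, call a prior \emph{stable} if it is itself the unique optimal posterior distribution under that prior. Every prior has an optimum that is stable. To see this, take an optimum $G$ with the least variance. Any optimum under the prior $G$ is optimal under the original prior and is a contraction of $G$. It must therefore equal $G$.

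Fix $\lambda_0<\lambda_1<\lambda<1$ and put $\Delta_k=(1-\lambda)\lambda^{k-1}$. We construct stable priors $H_k$, and we stop if one of them has an infinite product line, since it then proves the claim. Otherwise, $H_k$ will have at least $k$ products, top gap at most $\Delta_k$, and highest value $p_k\le1-\lambda^k$. Let $H_1$ be the point mass at $1-\lambda$.

Given $H_k$, mix it with probability $\eps$ on $\bar v=p_k+\lambda_1\Delta_k$. Let $H_{k+1}$ be a stable optimum under this mixture, and suppose its product line is finite. By (K3), $H_{k+1}\to H_k$ as $\eps\to0$. So it has a product near each product of $H_k$.

Suppose its highest quality $p_{k+1}$ approached $p_k$ along a sequence $\eps\to0$. Its top gap would be at most $\Delta_k+o(1)$, and Lemma~\ref{lem:gap} would give $\lambda_1\Delta_k\le\lambda_0\Delta_k$, which is false. Thus $p_{k+1}-p_k$ stays positive and bounded away from zero, while $p_{k+1}\le\bar v\le1-\lambda^{k+1}$. For small $\eps$, the distribution $H_{k+1}$ has at least $k+1$ products and top gap at most $\lambda_1\Delta_k+o(1)\le\Delta_{k+1}$.

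By (K3), stability, and the first observation, there is $\delta_k>0$ such that every optimum under every prior within Wasserstein distance $\delta_k$ of $H_k$ has at least $k$ products. At stage $k$, choose $\eps$ so that $H_{k+1}$ is within $2^{-k}\min_{i\le k}\delta_i$ of $H_k$. The $H_k$ then converge to a prior that is within $\delta_k$ of $H_k$ for every $k$. Every optimum under this prior has infinitely many products.
\end{proof}

\end{document}
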